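\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\Alg}{\textsc{Session-Backoff}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{How to Back Off Cheaply with Control Messages:\\
Constant Throughput, Robustness, and\\ Nearly Optimal Expected Channel Accesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backoff protocol lets packets that arrive at arbitrary times share one channel. If there is no jamming and packets may exchange short control messages, then $n$ packets can be delivered at constant throughput with $O(\log\log^* n)$ expected channel accesses (sends and listens) each. For protocols that tolerate $D$ jammed slots, the best known bound is $\mathrm{polylog}(n+D)$, however small $D$ is. We show that robustness is far cheaper than this, but not free.

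Our protocol uses one channel with collision detection and short control messages. It needs no global clock and no knowledge of $n$ or $D$. An adaptive adversary controls arrivals and jamming. It sees all past transmissions, and it sees private coin flips after a delay of two slots. The protocol uses $O(n+D)$ active slots in expectation. If at most $\rho\ell+B$ of any $\ell$ consecutive slots are jammed, where $\rho>0$ is a small absolute constant, then each packet makes
\[
O\bigl(\log^2(B+\log\log n)\bigr)
\]
expected accesses. Any bound on the total jamming can serve as $B$.

Conversely, every protocol with the $O(n+D)$ guarantee needs $\Omega(\log^2B+\log\log\log n)$ expected accesses in the worst case. The second term is incurred in executions with no jamming at all. It rises to $\log n$ if listeners can only tell whether a slot is silent.
\end{abstract}

\section{Introduction}

\defn{Randomized backoff}~\cite{MB} is the standard way for uncoordinated processes to take turns at a resource. A process tries for the resource, and after a conflict it stays away for a random time. While it stays away it can sleep, and on a battery-powered device most of the saving comes from this sleep.

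Bender, Fineman, Gilbert, and Young~\cite{BFGY} asked for a backoff protocol that has constant throughput, makes few access attempts, and survives disruption. Their protocol handles $n$ packets and $D$ disrupted slots in $O(n+D)$ expected time, with $O(\log^2(n+D))$ expected broadcasts per packet. Polylogarithmic cost was later achieved with listening counted as well~\cite{BFGKY}. Without disruption, the cost can be as low as $O(\log\log^*n)$~\cite{BKPY}. The distance between these bounds raises three questions.

\begin{itemize}[noitemsep]
\item \emph{Scale:} Must a robust protocol pay a logarithm of the number of packets?
\item \emph{Bursts:} Must it pay for the total amount of disruption? On a channel with a low but steady rate of faults, $D$ grows with the length of the execution. It would be better to pay only for concentrated attacks.
\item \emph{The price of robustness:} Can a robust protocol match the $\log\log^*n$ bound when no disruption occurs?
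\end{itemize}

\paragraph{The goal: to sleep safely.}
A packet that makes few accesses must sometimes sleep much longer than it has been in the system. This is harmless if a large crowd is using the channel in the meantime. It destroys throughput if the crowd was an illusion, produced by a few jammed slots. We look for evidence of a crowd that is quick to produce and cheap to check, and that a jammer cannot profitably fake. With control messages such evidence exists, and the answer to all three questions is no.

\paragraph{Terminology.}
We speak of ``packets'' acting on a ``channel,'' and use ``jamming'' and ``disruption'' interchangeably. An ``access'' is a slot in which a packet sends \emph{or listens}. Logarithms are to base~2.

\paragraph{Related work.}
Banicescu et al.~\cite{survey} survey contention resolution with adversarial arrivals. They leave open whether polylogarithmic energy can be improved under jamming, possibly with richer feedback. This paper answers that question.

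\smallskip\noindent\emph{Robustness to jamming.}
Awerbuch, Richa, and Scheideler~\cite{ARS} used multiplicative updates against a jammer limited in rate and burstiness. For dynamic arrivals, the protocols of~\cite{BFGY} and of Chang, Jin, and Pettie~\cite{CJP} listen continuously. The protocol of Bender, Fineman, Gilbert, Kuszmaul, and Young~\cite{BFGKY} makes $\mathrm{polylog}(n+D)$ accesses with high probability. It uses no control messages, and its adversary sees private state without delay. To our knowledge, no sublogarithmic bound under jamming was known in our model either. On the standard channel without collision detection, jamming rules out constant throughput~\cite{BKKP,CJZ}.

\smallskip\noindent\emph{Few accesses without jamming.}
The closest earlier work is that of Bender, Kopelowitz, Pettie, and Young~\cite{BKPY}. They obtain $O(\log\log^*n)$ expected accesses using messages of logarithmic length, and Chang et al.~\cite{CKPWZ} showed this to be optimal. We take from~\cite{BKPY} the plan of estimating the size of a batch and electing a leader to run it. We take from~\cite{BFGY} the busy tone that keeps batches apart.

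\smallskip\noindent\emph{Relationship to searching with errors.}
Willard~\cite{Willard} elects a leader in $\Theta(\log\log n)$ slots by a binary search for $\log n$. Klonowski and Paj\k{a}k~\cite{KP} study leader election under jamming. Our election combines Willard's search with the weighting method for searching with wrong answers~\cite{RMKWS,KK}.

\paragraph{Results.}
We work in the model of Section~\ref{sec:model}. The channel has collision detection and carries control messages, and the adaptive adversary learns private coin flips with a delay of two slots. Let $T$ be the number of slots in which some packet is present, and let $D$ be the number of these that are disrupted. An adversary is \defn{$B$-bounded} if it disrupts at most $\rho\ell+B$ of any $\ell$ consecutive slots. Here $\rho>0$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:upper}
In this model, suppose that the adversary injects at most $n$ packets, where $n\ge4$. The protocol \Alg{} has the following guarantees.
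\begin{enumerate}[label=(\alph*),noitemsep]
\item Against every adversary, $\E[T]=O(n+\E[D])$.
\item Against every $B$-bounded adversary, where $B\ge1$, each packet makes $O(\log^2(B+\log\log n))$ accesses in expectation.
\end{enumerate}
The protocol does not know $n$, $D$, or $B$.
\end{theorem}

Thus a crowd of $n$ packets costs no more than a burst of $\log\log n$ disruptions. For constant $B$ the cost is $O((\log\log\log n)^2)$, although a constant fraction of all slots may be jammed. In terms of total disruption, Theorem~\ref{thm:upper} and Jensen's inequality give the following.

\begin{corollary}
In the same model, suppose that the adversary injects $n\ge4$ packets and disrupts at most $d\ge1$ slots. Then $\E[T]=O(n+d)$, and each packet makes $O(\log^2(d+\log\log n))$ expected accesses. If $d=O(n)$, then the expected throughput $\E[n/T]$ is $\Omega(1)$.
\end{corollary}

Call a protocol \defn{robust} if there is a constant $C$ such that $\E[T]\le C(n+d)$ whenever $n$ packets arrive together and at most $d$ slots are disrupted.

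\begin{theorem}\label{thm:lower}
Every robust protocol for identical packets with private coins, even with unbounded messages, satisfies the following. The hidden constants depend on $C$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every large $N$ there is an $n\in[\sqrt N,N]$ such that, when $n$ packets arrive together and no slot is disrupted, each makes $\Omega(\log\log\log n)$ expected accesses.
\item If listeners learn only whether a slot is silent, then the bound in (a) is $\Omega(\log n)$, for every large $n$.
\item For large $B$, a lone packet whose first $B$ slots are disrupted makes $\Omega(\log^2B)$ expected accesses.
\end{enumerate}
\end{theorem}

By part (a), the $\log\log^*n$ bound cannot be made robust. By part (b), Theorem~\ref{thm:upper} requires more than the full/empty feedback of~\cite{BFGY}. Part (c) is modelled on jamming attacks from~\cite{BKKP,CJZ}, and we include it to calibrate the dependence on $B$. Together, (a) and (c) show that Theorem~\ref{thm:upper}(b) is optimal whenever $B\ge(\log\log n)^{\Omega(1)}$. For smaller $B$, our bound is at most of the order of the square of the optimum.

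The access bound holds only in expectation, since an occasional packet becomes a leader and works for its whole batch. Our constants are chosen for short proofs and are far from practical.

\section{Model: Contention Resolution with Control Messages}\label{sec:model}

Time is divided into slots, and there is no global clock. Packets are identical and have private coins. In each slot a packet sleeps, listens, or sends. It may send either its \defn{data} or a \defn{control message}.

An undisrupted slot is \defn{silent} if nobody sends, and \defn{successful} if exactly one packet sends. Every other slot is \defn{noisy}. A packet that listens or sends learns which of the three cases occurred, and in a successful slot it learns the message. A packet is \defn{delivered}, and leaves at once, when it sends its data in a successful slot.

Our control messages hold at most three integers, none larger than $T$. By Theorem~\ref{thm:upper}(a) and Markov's inequality, they have $O(\log(n+\E[D]))$ bits with high probability.

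\paragraph{The adversary.}
The adversary fixes a bound $n$ on the number of packets in advance. Before each slot $t$ it decides how many packets arrive and whether $t$ is \defn{disrupted}. It knows who sent what in every earlier slot. It also knows every coin flipped in slots up to $t-3$.

The adversaries of~\cite{BFGY,BFGKY} also know the coins of slots $t-2$ and $t-1$. We use the difference in one place: a packet can listen for two slots without revealing that it may send in the third. An adversary that observes only the channel is covered by our model.

\paragraph{Throughput and accesses.}
A slot is \defn{active} if some packet is present. As above, $T$ counts the active slots and $D$ counts the disrupted active slots. A bound for ``each packet'' applies, for every fixed $i$, to the $i$th packet injected.

\section{Algorithm}

Packets that run into one another are served in a \defn{session} (Figure~\ref{fig:session}). The packets that start a session together are its \defn{members}. The session begins with an \defn{election}, which is run by a shrinking subset of the members called the \defn{crew}. If the election yields a \defn{leader}, then the leader runs a \defn{window}. We set $A=2^{146}$ and $\Lambda=2^{2A}$.

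\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
\textbf{Election.} Round $i=1,2,\ldots$ has a parameter $k=k_i$, with $k_1=10$, and a \emph{nominal length} $\ell_i=(2A+2)k_i$. Put $t_i=\ell_1+\dots+\ell_i$, $\pi_i=\min\{1,\Lambda/t_i\}$, and $\pi_0=1$. Initially all members are in the crew.
\begin{itemize}[noitemsep,topsep=2pt]
\item Before round $i$, each crew packet stays in the crew with probability $\pi_i/\pi_{i-1}$. If none stays, the session is over and has no window.
\item The round consists of $(A+1)k$ pairs of slots, and the crew accesses all of them. In the first slot of a pair, every crew packet sends a \emph{tone}. The second is a \emph{query} with some exponent $x$, in which each crew packet sends a control message with probability $2^{-x}$.
\item The first $k$ queries are \emph{tests}. They have exponent $2^k$.
\item The other $Ak$ queries are \emph{search queries}. Candidates $1,\ldots,2^{k+1}$ start the round with weight~1. The next exponent is the least $x$ such that the candidates $\le x$ hold at least half the weight. If the query is silent, halve the weights of all candidates $\ge x$. Otherwise halve the weights of all candidates $\le x$.
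\item Once $12k$ search queries of this round with the same exponent $x$ have been successful, the round \emph{accepts} $x$. The election ends immediately, and the last sender is the leader.
\item If the round does not accept, set $k_{i+1}=2k$ if all its tests were noisy or if $2^k$ rounds have now had parameter $k$. Otherwise set $k_{i+1}=k$.
\end{itemize}
\textbf{Window.} If round $i$ accepts $x$, let $W=\Lambda^22^x/\pi_i$, an even integer. The window consists of $W$ four-slot \emph{frames}
\[
(\text{beacon},\ \text{public},\ \text{beacon},\ \text{reserved}),
\]
followed by a \emph{closing slot} in which the leader sends its data. In every beacon slot the leader sends $W$, the age of the session, and the number of slots remaining.
\end{minipage}}
\caption{A session.}\label{fig:session}
\end{figure}

A slot is \defn{open} if the two preceding slots are silent, or if it is a public slot and the preceding beacon is undisrupted. A packet that listens to the two preceding slots knows whether a slot is open.

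Each packet is either \defn{alert} or \defn{dormant}, and it arrives alert. Its stay is divided into \defn{tries}. A try ends when the packet sends its data in an open slot, or is delivered in some other way. If the send in the open slot fails, then the try \defn{fails}, and a new try begins in the next slot.

Slot $t$ is a \defn{tick} of a try if slots $t-2,t-1,t$ belong to the try and the packet is alert in all three. The ticks of each try are grouped into \defn{phases} $j=40,41,\ldots$, where phase $j$ has $2^j$ ticks. Figure~\ref{fig:packet} gives the rules. They run alongside any crew duty, and one access can serve several of them.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
\textbf{An alert packet}
\begin{itemize}[noitemsep,topsep=2pt]
\item \emph{Probe.} At the start of phase $j$, set $p=2^{-j}$. Each tick of the phase is \emph{marked} with probability $q_j=96j/2^j$. If a marked tick is open, send the data in it with probability $p$. If it is open and the data is not sent, listen; double $p$ if the slot is silent, and halve $p$ otherwise.
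\item \emph{Poll.} In each tick of phase $j$, listen with probability $2000/2^j$.
\item \emph{Watch.} After joining a session, listen in the $b$th slot counted from its start with probability $1/b$. Stop on becoming dormant or joining another session.
\item If the data fails in an open slot that is not public, join a session that starts in the next slot.
\item Become dormant until the current window ends if a poll or watch hears a beacon, if the data fails in a public slot, or on becoming leader.
\end{itemize}
\textbf{A packet other than the leader, on becoming dormant}
\begin{itemize}[noitemsep,topsep=2pt]
\item A member of the current session takes a \emph{seat} with probability $1/2$. A seated packet sends its data in each remaining reserved slot with probability $1/W$.
\item A packet that takes no seat, and became dormant through a poll or a failure, \emph{books}. It joins a session that starts right after the closing slot.
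\item Apart from the sends of a seated packet, sleep until the window ends.
\end{itemize}
\end{minipage}}
\caption{\Alg{} for one packet.}\label{fig:packet}
\end{figure}

The mark for slot $t$ is flipped at the start of slot $t-2$, using the phase that $t$ will have if the packet stays alert in the same try. If $t$ is marked, the packet listens in slots $t-2$ and $t-1$. This listening is used only to decide whether $t$ is open. Pending marks are discarded when the packet becomes dormant or the try ends. A packet recognizes its own session from the age in a beacon.

\section{Protocol Design}

A jammer can create noise, but it cannot create silence or a message. The protocol therefore relies on silence to keep sessions apart, and on messages to justify long sleeps. Repeated successes at sending probability $2^{-x}$ are unlikely unless about $2^x$ packets take part. They let the leader announce a window of the right length, and any packet can then plan its sleep from one beacon. The other rules answer four attacks.

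The adversary can jam an election until it is abandoned. We thin the crew at rate $1/t$, which costs each member only the logarithm of the election's duration. Yet an election with $m$ members typically persists for $\Omega(m)$ slots unless it accepts. So a session either serves many members or absorbs a proportional amount of jamming.

The adversary can wait for an election that is unusually slow, and then inject packets. If rounds grew after every failure, these packets would face a long round. We let $k$ grow only when tests indicate that the search range is too small, or after exponentially many rounds. Bad luck alone is then very unlikely to push $k$ beyond $O(\log\log n)$.

The adversary can single out a victim and jam each small session that it joins. Public slots give the victim another way out, at times the adversary cannot predict. If the public slots are congested, then many packets are booking the next session. A poll lets the victim join that session, which is too large to be jammed within one burst.

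Finally, the adversary can try to lure probes into failing, so that packets join too many sessions. The variable $p$ prevents this. It follows a multiplicative update, as in~\cite{ARS,CJP,BFGKY}, and it rises only in slots where a send would have succeeded.

\section{Throughput Analysis}\label{sec:throughput}

This section proves Theorem~\ref{thm:upper}(a), so the amount of disruption is unrestricted. The proofs of all lemmas are in Appendix~\ref{app:proofs}. Each probabilistic statement about a try, phase, round, session, or interval holds conditionally on any history before it begins. For a session, $m$ denotes the number of members and $L$ the number of slots. We put $W=0$ if there is no window.

\paragraph{Overview.}
Section~\ref{sec:tries} analyzes the probes of one packet in an arbitrary environment. Sections~\ref{sec:rounds} and~\ref{sec:sessions} charge the time spent in sessions to deliveries and disruptions. Section~\ref{sec:cover} accounts for the remaining slots. We begin with a deterministic fact.

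\begin{lemma}\label{lem:exclusion}
Sessions do not overlap. Within a session, only public slots can be open.
\end{lemma}

\subsection{Individual Tries}\label{sec:tries}

An open tick of a packet is \defn{free} if it is undisrupted and no other packet sends in it. Otherwise it is \defn{blocked}.

\begin{lemma}\label{lem:tries}
A try fails with probability at most $3/4$. Hence the number of tries of a packet has a geometric tail and mean at most $4$.
\end{lemma}

Phase $j$ is \defn{missed} if all its ticks pass without the try ending, although its numbers $f$ and $b$ of free and blocked ticks satisfy $f-2b\ge2^j/16$.

\begin{lemma}\label{lem:missed}
Phase $j$ is missed with probability at most $8^{-j}$.
\end{lemma}

\subsection{Rounds and Elections}\label{sec:rounds}

Consider a round with parameter $k$ and a crew of $s\ge1$ packets, and put $x^*=\lfloor\log s\rfloor+1$. The round is \defn{undersized} if $x^*>2^{k+1}$. It is \defn{heavy} if at least $Ak/10$ of its slots are disrupted; this is at least $1/22$ of its nominal length. It is \defn{unlucky} if one of the following occurs:
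\begin{enumerate}[label=(\roman*),noitemsep]
\item it is undersized, and some test is not noisy;
\item it is neither undersized nor heavy, and it does not accept;
\item it accepts an $x$ with $|x-x^*|\ge A$.
\end{enumerate}

\begin{lemma}\label{lem:round}
Given its crew, a round is unlucky with probability at most $8^{-k}$. If $a$ is the probability that it accepts, then for every crew packet $u$ the accepted value $x$ satisfies
\[
\E\bigl[2^x\,\mathbf 1\{u\text{ becomes leader in this round}\}\bigr]\le2^{A+1}(a+8^{-k}).
\]
\end{lemma}

A round is \defn{climbing} if it is undersized, is not unlucky, and does not accept. Every non-accepting round is heavy, unlucky, or climbing. Let $U$ be the total nominal length of the unlucky rounds of an election, and let $\varphi(m)=4(A+1)\log\log(4m)$. Note that $\varphi(m)\le4(A+1)m$.

\begin{lemma}\label{lem:election}
Every election satisfies the following.
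\begin{enumerate}[label=(\alph*),noitemsep]
\item $\Pr[U=0]\ge0.99$ and $\E[2^{U/(2A+2)}]\le2$. In particular, $\E[U]=O(1)$.
\item The climbing rounds have total length at most $\varphi(m)$.
\item If the non-accepting rounds have $t'$ slots, of which $\Delta'$ are disrupted, then $t'\le22\Delta'+U+\varphi(m)$. The total nominal length of the election is at most $\ell_1+3t'$.
\end{enumerate}
\end{lemma}

\subsection{Sessions}\label{sec:sessions}

The adversary can influence which round accepts. The next lemma shows that it cannot use this to inflate the expected window, or to overwork a chosen packet.

\begin{lemma}\label{lem:leader}
For every member $u$, $\E[W\,\mathbf 1\{u\text{ is the leader}\}]=O(1)$. Hence $\E[W]=O(m)$.
\end{lemma}

Nor can it dispose of a session quickly.

\begin{lemma}\label{lem:long}
With probability at least $0.9$, the election ends in one of two ways:
\begin{enumerate}[label=(\roman*),noitemsep]
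\item there is a window with $W\ge\Lambda m$;
\item there is no window, $L\ge\Lambda m/150$, and at least $L/44$ slots of the session are disrupted.
\end{enumerate}
\end{lemma}

A session is \defn{smothered} if $L\ge m$ and at least $L/50$ of its slots are disrupted.

\begin{lemma}\label{lem:service}
There is a constant $c_1>0$ such that, for every member $u$, with probability at least $c_1$ one of the following holds: $u$ is delivered during the session; the session is smothered; or $u$ leads a window with $W\ge m$.
\end{lemma}

\begin{corollary}\label{cor:sessions}
The expected total length of all sessions is $O(n+\E[D])$.
\end{corollary}

\subsection{Slots Outside Sessions}\label{sec:cover}

An active slot is \defn{busy} if it lies in a session or is not silent. Corollary~\ref{cor:sessions} bounds the number of busy slots. By Lemma~\ref{lem:missed}, a try is unlikely to last long unless a constant fraction of its slots are busy. A covering argument then gives Theorem~\ref{thm:upper}(a).

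\begin{lemma}\label{lem:throughput}
There is an absolute constant $C_0$ such that $\E[T]\le C_0(n+\E[D])$.
\end{lemma}

\section{Analysis of the Number of Channel Accesses}

We now assume that the adversary is $B$-bounded. The constants of Section~\ref{sec:throughput} do not depend on $\rho$, so we may choose $\rho$ small in terms of them. Put
\[
K=B+\log\log n\ge2,\qquad \delta=10^{-8}.
\]
Note that $q_j\le\delta$ in every phase and $8^{-k}\le\delta$ in every round. We will show that a try rarely gets far beyond phase $\log K$.

We first show that large sessions serve their members, and that rounds stay short.

\begin{lemma}\label{lem:large}
There is an integer $M=O(K)$ with $M\ge\log\log(4n)$ such that, in a session with at least $M$ members, each member is delivered with probability at least $c_1/2$.
\end{lemma}

\begin{lemma}\label{lem:short}
We have $\E[T]=O(nB)$, and every election has nominal length $O(K+U)$. There is an $R=O(K)$ such that, with probability $1-O(1/(nB))$, no round of the entire execution has nominal length greater than $R$.
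\end{lemma}

Let $\theta$ be the first slot of the first round with nominal length greater than $R$, or $\infty$ if there is none. An open public slot is \defn{crowded} if at least $M$ packets booked in its window before the beacon that precedes it. A slot is \defn{bad} if it belongs to an election, or if it is open, is not crowded, and has a sender.

Collisions create members, and each member lengthens a session by a large constant. This makes bad slots sparse at every arrival rate.

\begin{lemma}\label{lem:interval}
There is a constant $C_1$ with the following property. If an interval of $w\ge C_1K$ slots begins at a stopping time, then its expected number of bad slots before $\theta$ is at most $5\delta w$.
\end{lemma}

Fix a packet $u$. A booking by $u$ is \defn{large} if at least $M$ packets have already booked in that window. A phase is \defn{dull} if all its ticks pass before $\theta$, without the try ending and without a large booking by $u$. Since few ticks are bad, either many are crowded and a poll is likely to produce a large booking, or many are free and a probe is likely to end the try.

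\begin{lemma}\label{lem:dull}
There is a $j_1=O(\log K)$ such that every phase $j\ge j_1$ is dull with probability at most $1/5$.
\end{lemma}

For each try of $u$, let $J$ be the last phase that it starts, with $J=40$ if it has no tick.

\begin{lemma}\label{lem:phases}
Summing over the tries of $u$, we have $\E[\sum J]=O(\log K)$ and $\E[\sum J^2]=O(\log^2K)$.
\end{lemma}

The probes of phase $j$ cost $O(j)$ expected accesses, and a packet joins $O(1)$ sessions per phase in expectation. Adding up the costs gives Theorem~\ref{thm:upper}(b).

\begin{lemma}\label{lem:energy}
Packet $u$ makes $O(\log^2K)$ expected accesses.
\end{lemma}

\section{Lower Bounds: The Price of Robustness}

Fix a robust protocol with constant $C\ge1$, and let $G=\lceil8C\rceil$. Until a message gets through, a jammer can imitate a crowd perfectly. A packet in a real crowd must therefore keep checking the channel, as it would if it were alone and jammed.

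\begin{lemma}\label{lem:forge}
Let $n$ packets arrive in slot $1$, with no disruption, and let $\tau\ge1$ be an integer. Suppose that either
\begin{enumerate}[label=(\roman*),noitemsep]
\item the probability of a successful slot in $[1,\tau]$ is at most $1/4$; or
\item listeners learn only whether a slot is silent, and $\tau\le n/4$.
\end{enumerate}
Then each packet makes an access in $(\tau,G\tau]$ with probability at least $1/2$.
\end{lemma}

To apply case (i), we use a version of Willard's lower bound~\cite{Willard} for arbitrary protocols.

\begin{lemma}\label{lem:willard}
For every large $N$ there is an $n\in[\sqrt N,N]$ for which (i) holds with $\tau=\lfloor\frac12\log\log N\rfloor$.
\end{lemma}

Summing Lemma~\ref{lem:forge} over $\tau=1,G,G^2,\ldots$, up to $\frac12\log\log N$ or up to $n/4$, proves parts (a) and (b) of Theorem~\ref{thm:lower}. Summing the next lemma over the powers of $G$ up to $B/G$ proves part (c).

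\begin{lemma}\label{lem:noise}
For every large $\tau$, a packet whose accesses all return noise makes $\Omega(\log\tau)$ expected accesses in $(\tau,G\tau]$.
\end{lemma}

We do not know whether the true cost for constant $B$ is $\log\log\log n$, its square, or something in between. We also do not know whether Theorem~\ref{thm:upper} can be matched without the two-slot delay.

\begin{thebibliography}{99}\small
\bibitem{ARS} B.~Awerbuch, A.~Richa, and C.~Scheideler. A jamming-resistant MAC protocol for single-hop wireless networks. In \emph{PODC}, 2008.
\bibitem{survey} I.~Banicescu, T.~Chakraborty, S.~Gilbert, and M.~Young. A survey on adversarial contention resolution. arXiv:2403.03876.
\bibitem{BFGKY} M.~A. Bender, J.~T. Fineman, S.~Gilbert, J.~Kuszmaul, and M.~Young. Fully energy-efficient randomized backoff: Slow feedback loops yield fast contention resolution. In \emph{PODC}, 2024. arXiv:2302.07751.
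\bibitem{BFGY} M.~A. Bender, J.~T. Fineman, S.~Gilbert, and M.~Young. How to scale exponential backoff: Constant throughput, polylog access attempts, and robustness. In \emph{SODA}, 2016. arXiv:1402.5207.
\bibitem{BKKP} M.~A. Bender, T.~Kopelowitz, W.~Kuszmaul, and S.~Pettie. Contention resolution without collision detection. In \emph{STOC}, 2020. arXiv:2004.08039.
\bibitem{BKPY} M.~A. Bender, T.~Kopelowitz, S.~Pettie, and M.~Young. Contention resolution with constant throughput and log-logstar channel accesses. \emph{SIAM J. Comput.}, 47(5):1735--1754, 2018.
\bibitem{CJP} Y.-J. Chang, W.~Jin, and S.~Pettie. Simple contention resolution via multiplicative weight updates. In \emph{SOSA}, 2019.
\bibitem{CKPWZ} Y.-J. Chang, T.~Kopelowitz, S.~Pettie, R.~Wang, and W.~Zhan. Exponential separations in the energy complexity of leader election. In \emph{STOC}, 2017. arXiv:1609.08486.
\bibitem{CJZ} H.~Chen, Y.~Jiang, and C.~Zheng. Tight trade-off in contention resolution without collision detection. In \emph{PODC}, 2021. arXiv:2102.09716.
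\bibitem{KK} R.~M. Karp and R.~Kleinberg. Noisy binary search and its applications. In \emph{SODA}, 2007.
\bibitem{KP} M.~Klonowski and D.~Paj\k{a}k. Electing a leader in wireless networks quickly despite jamming. In \emph{SPAA}, 2015.
\bibitem{MB} R.~M. Metcalfe and D.~R. Boggs. Ethernet: Distributed packet switching for local computer networks. \emph{Commun. ACM}, 19(7), 1976.
\bibitem{RMKWS} R.~L. Rivest, A.~R. Meyer, D.~J. Kleitman, K.~Winklmann, and J.~Spencer. Coping with errors in binary search procedures. \emph{J. Comput. Syst. Sci.}, 20(3), 1980.
\bibitem{Willard} D.~E. Willard. Log-logarithmic selection resolution protocols in a multiple access channel. \emph{SIAM J. Comput.}, 15(2), 1986.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection*{Preliminaries}

The \emph{history} before slot $t$ consists of the adversary's choices through slot $t$ and all coins flipped before $t$, except the marks for slots $t$ and $t+1$. Those marks have so far affected only listening that has not been acted on, and the adversary has not seen them. So, given the history, the marks for slot $t$ are fresh independent coins.

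We use the following standard comparison throughout. Suppose that trials are chosen adaptively, and each succeeds with conditional probability at least $p$. Then the probability that $N$ trials take place and fewer than $r$ of the first $N$ succeed is at most $\Pr[\mathrm{Bin}(N,p)<r]$. The analogous statement holds for upper bounds.

The thinning of a crew can be realized with independent uniform variables $V_u\in(0,1)$, by keeping $u$ for round $i$ exactly when $V_u\le\pi_i$. Only the outcomes of these comparisons enter the history.

\begin{proof}[Proof of Lemma~\ref{lem:exclusion}]
We use induction on time. A session starts right after a slot in which data was sent, and that slot is not silent. An election has even length, so every odd-numbered slot of the session carries a tone, a beacon, or the leader's data. Disruption cannot make these slots silent. Hence no slot of the session follows two silent slots, and only public slots can be open. In particular, no packet leaves during an election, and the leader does not leave before the closing slot. A new session starts only after a closing slot or after an open slot that is not public. In both cases the previous session has ended.
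\end{proof}

\subsection*{Individual Tries}

In each tick we reveal the coins of the other packets first. This decides whether the tick is free or blocked. The packet's own mark and sending coin are still fresh. Note that $p$ is a power of two and never exceeds $1$, because at $p=1$ the packet sends instead of doubling.

\begin{proof}[Proof of Lemma~\ref{lem:tries}]
While the try is in phase $j$, let $\Phi=2p+z$, where $z=2\sum_{i>j}2^{-i}$. When the try ends, set $\Phi=1$ if it fails, $\Phi=-2$ if a probe succeeds, and $\Phi=0$ otherwise.

After a marked blocked tick, the expectation of $\Phi$ is $p+(1-p)(p+z)\le2p+z$. After a marked free tick, it is $-2p+(1-p)(4p+z)\le2p+z$. No other step increases $\Phi$. So $\Phi$ is a bounded supermartingale, and it starts below $1/4$. If $\alpha$ is the probability of failure, then $\alpha-2(1-\alpha)\le1/4$. Hence $\alpha\le3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:missed}]
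Let $f,b$ count the free and blocked ticks of the phase so far, and let $f',b'$ count the marked ones among them. Put
\[
Y=2^{b'-f'}\exp\bigl(q_j(f/2-b)\bigr).
\]
In expectation, a free tick multiplies $Y$ by $(1-q_j/2)e^{q_j/2}\le1$, and a blocked tick multiplies it by $(1+q_j)e^{-q_j}\le1$. So $Y$ is a nonnegative supermartingale starting at $1$. If the phase is missed, then at its end $p=2^{-j+f'-b'}\le1$ and $q_j(f/2-b)\ge3j$. Thus $Y\ge(e^3/2)^j\ge8^j$, and Markov's inequality applies.
\end{proof}

\subsection*{Rounds and Elections}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $h=Ak$. For a query with exponent $x\ge1$, put $\mu=s2^{-x}$, so that $2^{x^*-x-1}\le\mu<2^{x^*-x}$. An undisrupted query is silent with probability at most $e^{-\mu}$, and non-silent with probability at most $\mu$. Its probability of success $\sigma=\mu(1-2^{-x})^{s-1}$ satisfies
\[
\mu4^{-\mu}\le\sigma\le\min\{\mu,2\mu e^{-\mu}\}\le\min\{\mu,2/\mu\}.
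\]
We bound each of the three ways of being unlucky by $16^{-k}$, which suffices.

(i) In an undersized round, each test has $\mu\ge2^{2^k}$. So some test fails to be noisy with probability at most $3k2^{-2^k}\le16^{-k}$.

(ii) Suppose that the round is not undersized, so $x^*$ is a candidate. Call a search query \emph{near} if $|x-x^*|\le6$, and \emph{far} otherwise. An undisrupted near query has $2^{-7}\le\mu<2^6$, so $\sigma\ge2^{-135}$. An undisrupted far query halves the weight of $x^*$ only if $x>x^*$ and it is non-silent, or $x<x^*$ and it is silent. This has probability at most $2^{-7}$. By a Chernoff bound, it happens at least $h/10$ times with probability at most $2^{-h/5}$.

Every search query multiplies the total weight by at most $3/4$. If the round does not accept, then the final total is at most $2^{k+1}(3/4)^h$. The weight of $x^*$ has then been halved at least $h\log(4/3)-k-1\ge0.4h$ times. If the round is not heavy and the event above does not occur, then at least $h/5$ queries were near and undisrupted.

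The mean of $\mathrm{Bin}(\lceil h/5\rceil,2^{-135})$ is at least $312k$. So, except with probability $e^{-39k}$, these queries include at least $156k=13\cdot12k$ successes. There are at most $13$ near exponents, so the round would have accepted. The probability of (ii) is thus at most $2^{-h/5}+e^{-39k}\le16^{-k}$.

(iii) If $|x-x^*|=r\ge A$, then $\sigma\le2^{2-r}$. So $x$ is accepted with probability at most $2^h2^{12k(2-r)}\le2^{-6kr}$. Therefore
\begin{equation}\label{eq:far}
\sum_{x:\,|x-x^*|\ge A}2^{|x-x^*|}\Pr[x\text{ is accepted}]\le2\sum_{r\ge A}2^{r-6kr}\le16^{-k},
\end{equation}
which bounds the probability of (iii).

By \eqref{eq:far} and $2^{x^*}\le2s$, we also have $\E[2^x\mathbf 1\{\text{accept}\}]\le2s(2^Aa+16^{-k})$. Given the history before a query and the fact that the query succeeds, its sender is uniform in the crew. Dividing by $s$ gives the second claim.
\end{proof}

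\begin{proof}[Proof of Lemma~\ref{lem:election}]
(a) Each value $k$ is used in at most $2^k$ rounds. So $k_i\ge\kappa_i$, where $(\kappa_i)$ is the fixed sequence that uses each of $k=10,20,40,\ldots$ exactly $2^k$ times. We have
\begin{equation}\label{eq:sum}
\sum_i4^{-\kappa_i}\le\sum_{k\ge10}2^{-k}<0.01.
\end{equation}
Lemma~\ref{lem:round} and a union bound give $\Pr[U>0]\le0.01$. In expectation, round $i$ multiplies $2^{U/(2A+2)}$ by at most $1+2^{k_i}8^{-k_i}\le1+4^{-\kappa_i}$. The product of these factors is at most $2$.

(b) The parameter doubles after a climbing round, so the climbing rounds have distinct parameters. Each of these is less than $\log\log m$. Their sum is therefore at most $2\log\log(4m)$.

(c) The heavy non-accepting rounds have total length at most $22\Delta'$. Together with (b), this bounds $t'$. An accepting round is either the first round or has at most twice the nominal length of its predecessor.
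\end{proof}

\subsection*{Sessions}

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
Let $Y_i=1/\pi_i$ if $u$ stays in the crew for round $i$, and $Y_i=0$ otherwise. Keep $Y_i$ constant after the election ends. This is a nonnegative martingale with mean $1$.

Let $a_i$ be the conditional probability that round $i$ accepts, given the history and its crew, with $a_i=0$ if the round does not take place. By Lemma~\ref{lem:round},
\[
\E[W\,\mathbf 1\{u\text{ is the leader}\}]\le\Lambda^22^{A+1}\sum_i\E\bigl[Y_i(a_i+8^{-\kappa_i})\bigr].
\]
The sum $\sum_i\E[Y_ia_i]$ is the expected value of $Y$ at the accepting round, counted as $0$ if there is none. It is at most $1$ by optional stopping. The remaining sum is at most $1$ by \eqref{eq:sum}. Summing over the members gives $\E[W]=O(m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Let $\pi^*=\min\{1,50/m\}$. We claim that, with probability at least $0.99$, for every $\pi\in[\pi^*,1]$ at least $m\pi/4$ members have $V_u\le\pi$. This is trivial if $m\le50$. Otherwise it suffices to have at least $m\pi/2$ such members at each $\pi=2^r\pi^*\le1$. By a Chernoff bound, this fails with probability at most $\sum_{r\ge0}e^{-50\cdot2^r/8}<0.01$. Assume that the claim holds and that $U=0$. Together these have probability at least $0.98$.

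Suppose that round $i$ accepts $x$. If $\pi_i\ge\pi^*$, then its crew has size $s\ge m\pi_i/4$, and $2^x\ge2^{-A}s$. So $W\ge\Lambda^22^{-A-2}m\ge\Lambda m$. If $\pi_i<\pi^*$, then $W\ge\Lambda^2/\pi^*\ge\Lambda^2m/50\ge\Lambda m$.

Suppose instead that nobody stays for round $i$. Then $i\ge2$ and $\pi_i<\pi^*$, so $t_i>\Lambda m/50$. Since $\ell_i\le2\ell_{i-1}$, we get $L=t_{i-1}\ge t_i/3\ge\Lambda m/150$. The climbing rounds take at most $\varphi(m)\le L/2$ slots. All other rounds are heavy, so at least $L/44$ slots are disrupted.

Since $\pi_i\to0$, one of these two cases occurs almost surely.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:service}]
Condition on an election that ends as in Lemma~\ref{lem:long}. In case (ii) the session is smothered. In case (i) we may assume that $u$ is not the leader. The election has at most $W/\Lambda$ slots, so $m\le L\le5W$. Hence the session is smothered if at least $W/10$ of its slots are disrupted.

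When the window begins, $u$ is alert and watching. The first $W/2$ frames contain $W$ beacons. While $u$ is alert, its watch hears each undisrupted beacon with probability at least $1/(5W)$. So, with probability at least $1-e^{-1/10}$, one of three things happens in these frames: $u$ is delivered, more than $W/2$ beacons are disrupted, or $u$ becomes dormant. In the last case it takes a seat with probability $1/2$.

Only seated members send in reserved slots. Once seated, $u$ is therefore delivered in each undisrupted reserved slot with probability at least $(1-m/W)/W\ge1/(2W)$. The last $W/2$ frames contain $W/2$ reserved slots. With probability at least $1-e^{-1/8}$, either $u$ is delivered or more than $W/4$ of them are disrupted. We may take $c_1=0.45(1-e^{-1/10})(1-e^{-1/8})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sessions}]
Let $S$ and $\Delta$ count the deliveries and the disrupted slots of a session. A smothered session has $m\le50\Delta$. A session with a window has $S+\Delta\ge1$, because of its closing slot. Summing Lemma~\ref{lem:service} over the members gives
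\[
c_1m\le\E[S]+50\,\E[\Delta]+\E[S+\Delta].
\]
By Lemmas~\ref{lem:election} and~\ref{lem:leader}, $\E[L]=O(m+\E[\Delta])$. Hence $\E[L]=O(\E[S+\Delta])$. Sessions are disjoint and consist of active slots, so summing over them proves the claim.
\end{proof}

\subsection*{Slots Outside Sessions}

\begin{proof}[Proof of Lemma~\ref{lem:throughput}]
A non-silent slot outside sessions is disrupted, contains a delivery, or is immediately followed by a new session. By Corollary~\ref{cor:sessions}, the number $\beta$ of busy slots therefore satisfies $\E[\beta]=O(n+\E[D])$.

For each try, put
\[
X=2+2^{41}+\sum_j2^{j+2}\,\mathbf 1\{\text{phase }j\text{ is missed}\}.
\]
By Lemma~\ref{lem:missed}, $\E[X]=O(1)$. Fix a time $t$. Let $I$ be the part of the try up to time $t$, and let $\beta_I$ be its number of busy slots. We claim that $|I|\le43\beta_I+X$.

Slots in which the packet is dormant are busy. So at most $2+3\beta_I$ slots of $I$ are not ticks. If the last tick of $I$ is in phase $40$, or there is none, then $I$ has at most $2^{40}$ ticks and the claim holds. Otherwise the last tick is in some phase $j+1$, where phase $j$ was completed, and $I$ has at most $2^{j+2}$ ticks. If phase $j$ was missed, then $X$ covers these ticks.

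Suppose that phase $j$ was not missed. A tick is free whenever neither it nor one of the two preceding slots is busy. So at most $3\beta_I$ ticks of phase $j$ are not free, and
\[
2^j/16>f-2b\ge2^j-9\beta_I.
\]
Thus $2^{j+2}\le40\beta_I$, and the claim follows.

The intervals $I$ of all tries cover the active slots up to time $t$. In a minimal subcover, each slot lies in at most two intervals. So there are at most $86\beta+\sum X$ active slots up to time $t$, where the sum is over all tries. By Lemma~\ref{lem:tries}, $\E[\sum X]=O(n)$. Now let $t\to\infty$.
\end{proof}

\subsection*{Number of Channel Accesses}

We will use $\log\log(4n)\le K$ and $nB\le2^{2^K}$.

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Take $\rho\le1/100$. A smothered session has $L/50\le\rho L+B$, so $m\le L\le100B$. By Lemma~\ref{lem:leader} and Markov's inequality, a given member leads a window with $W\ge m$ with probability $O(1/m)$. Let $M$ be a large enough multiple of $\lceil K\rceil$ that $M>100B$ and this probability is at most $c_1/2$ for $m\ge M$. Now apply Lemma~\ref{lem:service}.
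\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
The active slots form at most $n$ intervals, so $D\le\rho T+nB$. If the adversary stops acting after slot $t$, then $\E[T]$ is finite by Lemma~\ref{lem:throughput}. For $\rho\le1/(2C_0)$, the same lemma then gives $\E[T]\le2C_0(n+nB)$. Letting $t\to\infty$ proves the first claim.

In Lemma~\ref{lem:election}(c) we have $\Delta'\le\rho t'+B$. For $\rho\le1/44$ it follows that
\begin{equation}\label{eq:election}
t'\le2\bigl(22B+U+\varphi(n)\bigr),
\end{equation}
which proves the second claim.

Let $k$ be the least of $10,20,40,\ldots$ that is at least $5K$, and put $R=(2A+2)k$. An election can pass beyond parameter $k$ in two ways.

First, all tests of some round with parameter $k$ may be noisy. These tests lie within $2k$ consecutive slots, of which at most $2\rho k+B<k$ are disrupted. So some packet sent in a test. There are at most $2^k$ such rounds, so this has probability at most $k2^kn2^{-2^k}\le(nB)^{-2}$.

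Second, there may be $2^k$ non-accepting rounds with parameter $k$. By \eqref{eq:election}, we then have $U/(2A+2)\ge k2^{k-1}-3K\ge2^k$. By Lemma~\ref{lem:election}(a), this has probability at most $2\cdot2^{-2^k}\le(nB)^{-2}$.

The expected number of sessions is at most $\E[T]=O(nB)$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interval}]
Call the interval $I$. By Lemma~\ref{lem:long}, each session that starts in $I$ satisfies
\[
\E[\min\{L,\Lambda M/150\}]\ge0.9\,\Lambda\min\{m,M\}/150.
\]
All these sessions but the last lie inside $I$. So the quantities $\min\{L,\Lambda M/150\}$ sum to at most $w+\Lambda M/150$. Therefore
\begin{equation}\label{eq:gamma}
\E\Bigl[M+\sum_{\text{sessions starting in }I}\min\{m,M\}\Bigr]\le\Gamma:=170w/\Lambda+3M.
\end{equation}

\emph{Election slots.} The rounds that meet $I$ before $\theta$ lie within $w+2R$ consecutive slots. We count their slots by type.
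\begin{itemize}[noitemsep]
\item An accepting round is followed by a window at least $\Lambda$ times its nominal length. All of these windows but the last lie in $I$. So accepting rounds contribute at most $w/\Lambda+R$.
\item Heavy rounds contribute at most $22(\rho(w+2R)+B)$.
\item The rounds that start in $I$ before $\theta$ have total nominal length at most $w+R$. Each is unlucky with conditional probability at most $\delta$. Allowing for one round already in progress, unlucky rounds contribute at most $R+\delta(w+R)$ in expectation.
\item Climbing rounds contribute at most $\varphi(m)\le4(A+1)\min\{m,M\}$ per session. At most one session meets $I$ without starting in it. By \eqref{eq:gamma}, the expected total is at most $4(A+1)\Gamma$.
\end{itemize}

\emph{Collisions.} Next we count the open, uncrowded slots of $I$ with at least two senders. If such a slot is not public, then a session starts right after it. By \eqref{eq:gamma}, there are at most $\Gamma$ of these slots in expectation.

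If the slot is public, then some sender books with probability at least $1/2$. A packet that books cannot leave before the next session starts. Suppose that $m'$ packets book in a window. Then at most $\min\{m',M\}$ of its uncrowded public slots produce a booking, since after $M$ such slots every open public slot is crowded. If $m'\ge1$, then a session with $m'$ members starts right after the window. With at most one exception, this session starts in $I$ whenever the window meets $I$. By \eqref{eq:gamma}, the public slots contribute at most $2\Gamma$ collisions in expectation.

\emph{Slots with a sender.} Given the history before an open slot, the packets send independently, each with probability at most $\delta$. If these probabilities sum to more than $3\delta$, then the packets can be split into two groups, each with sum at least $\delta$. Both groups then contain a sender with probability at least $(1-e^{-\delta})^2\ge\delta^2/4$. So in every case
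\[
\Pr[\text{at least one sender}]\le3\delta+4\delta^{-2}\Pr[\text{at least two senders}].
\]
The history determines whether a slot is open and uncrowded. Hence the expected number of such slots with a sender is at most $3\delta w+12\delta^{-2}\Gamma$.

In total, the expected number of bad slots before $\theta$ is at most
\[
4\delta w+22\rho w+\bigl(1+170(4A+4+12\delta^{-2})\bigr)w/\Lambda+O(K).
\]
Since $\Lambda=2^{2A}$, this is at most $5\delta w$ when $\rho\le\delta/100$ and $C_1$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dull}]
Let $w=2^j$, which we take to be at least a large constant times $K$. The ticks of the phase form $r$ maximal runs of consecutive slots, separated by periods of dormancy.

Let $P$ be the number of polls in the phase, so $\E[P]\le2000$. Each separating period of dormancy is caused by a poll or terminates a watch. At most one watch is running at the first tick, and each later watch follows a booking made by a poll. Hence $r\le2+2P$, and $\E[r]\le4002$.

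Let $N_b$, $N_c$, and $N_d$ count the ticks of the phase before $\theta$ that are bad, crowded, and disrupted, respectively. We set aside four events, each of probability at most $1/20$.
\begin{enumerate}[noitemsep]
\item $r>20\cdot4002$. Outside this event, $r\le w/320$ and $N_d\le\rho w+rB\le w/160$.
\item $N_b>w/160$. Each run starts at a stopping time and has at most $w$ slots. Lemma~\ref{lem:interval} gives $\E[N_b]\le4002\cdot5\delta w$, and Markov's inequality applies.
\item At least $w/320$ ticks are undisrupted beacons preceded by at least $M$ bookings in their window, but $u$ makes no large booking in the phase. At each such tick, $u$ polls and books with probability at least $1000/w$. So this event has probability at most $e^{-1000/320}<1/20$.
\item The phase is missed (Lemma~\ref{lem:missed}).
\end{enumerate}
Suppose that the phase is dull and none of these events occurs. Every crowded tick, other than the first tick of a run, follows a beacon of the kind in event~3. So $N_c\le w/320+r\le w/160$, and $N:=N_b+N_c+N_d\le3w/160$.

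The runs contain at least $w/8-r$ disjoint blocks of eight consecutive ticks. Consider a block with no bad, crowded, or disrupted slot. It contains no election slot. It therefore consists of part of one window followed by slots outside sessions, where either part may be empty.

If the window part has at least six slots, then it contains a beacon followed by a public slot, and that slot is open. Otherwise the last three slots are outside sessions. If neither of the first two of these is open, then both are silent and the third is open. So the block contains an open tick. This tick is not bad, crowded, or disrupted, so it is free.

Hence the phase has $f\ge w/8-r-N$ free ticks. Every blocked tick is bad, crowded, or disrupted, so $b\le N$. Then $f-2b\ge w/8-r-3N\ge w/16$. The phase is therefore missed, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
After a large booking, $u$ is delivered in the booked session with probability at least $c_1/2$, by Lemma~\ref{lem:large}. In that case it never books again, because a packet that books during a session is not delivered in it. So the number of large bookings has a geometric tail.

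Suppose that a try starts phase $j_1+i$ before $\theta$. Each of the $i$ preceding phases is then dull or contains a large booking. By Lemma~\ref{lem:dull}, at least $i/2$ of them are dull with probability at most $2^i5^{-i/2}$. So the try starts phase $j_1+i$ before $\theta$ with probability $O(e^{-ci})$, for a constant $c>0$. With Lemma~\ref{lem:tries}, this gives
\[
\E\Bigl[\mathbf 1\{\theta=\infty\}\sum J^2\Bigr]=O(j_1^2).
\]

Let $\nu$ be the number of tries of $u$. Always $J\le40+\log(1+T)$. By Lemma~\ref{lem:short} and Markov's inequality, $\E[\log^6(1+T)]=O(\log^6(nB))$. H\"older's inequality now gives
\[
\E\Bigl[\mathbf 1\{\theta<\infty\}\sum J^2\Bigr]\le\Pr[\theta<\infty]^{1/3}\,\E[\nu^3]^{1/3}\cdot O(\log^2(nB))=O(1).
\]
This proves the bound on $\sum J^2$. The bound on $\sum J$ follows from $J\le j_1+J^2/j_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
\emph{Polls and memberships.} There are at most $2000$ expected polls per phase, hence $O(\log K)$ in all. A try with $P$ polls joins at most $1+P$ sessions. So $u$ joins $O(\log K)$ sessions in expectation. Every period of dormancy follows a failure or a poll, or terminates a watch. Their expected number is also $O(\log K)$.

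\emph{Probes.} Phase $j$ has at most $96j$ expected marked ticks, and each costs at most three accesses. The expected total is $O(\E[\sum J^2])$. Discarded marks cost at most two accesses per try and per period of dormancy.

\emph{Seats and leadership.} A seat costs at most one expected access. By Lemma~\ref{lem:leader}, leadership costs $O(1)$ expected accesses per session joined.

\emph{Crew duty.} If $u$ is in the crew of round $i$, then $t_i\le\Lambda/V_u$. By Lemma~\ref{lem:short}, its cost in one election is at most
\[
\min\{\Lambda/V_u,\,O(K)\}+O(U).
\]
This has conditional expectation $O(\log K)$. Over all sessions joined, the expected cost is $O(\log^2K)$.

\emph{Watches.} A watch lies within one try, and $u$ is alert throughout it. It therefore lasts at most $2^{J+1}+2$ slots, and its listening probabilities sum to at most $J+3$. The expected cost of all watches is at most $\E[\sum(1+P)(J+3)]$, where the sum is over tries.

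Within a try, let $Q\le2000J$ be the sum of the polling probabilities. Then $P-Q$ is the final value of a martingale, and $\E[(P-Q)^2]\le\E[Q]$. So $\E[P^2]=O(\E[J^2])$. Since $PJ\le P^2+J^2$, watches cost $O(\E[\sum J^2])$ in expectation.

By Lemma~\ref{lem:phases}, each contribution is $O(\log^2K)$.
\end{proof}

\subsection*{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:forge}]
Fix a packet $u$, and consider a second execution in which $u$ is alone. During slots $1,\ldots,\tau$, the adversary privately simulates the other $n-1$ packets. It disrupts a slot exactly when one of them sends. It can compute their feedback, because it sees the transmissions of $u$. After slot $\tau$ it does nothing. Robustness gives $\E[T]\le C(1+\tau)\le2C\tau$. So in this execution $u$ is delivered by slot $G\tau$ with probability at least $3/4$.

Use the same coins in both executions. In case (i), with probability at least $3/4$, no slot of $[1,\tau]$ is successful in the real execution. Then $u$ has the same view in both executions through slot $\tau$, and is still present. In case (ii), the views always agree through slot $\tau$. By symmetry, $u$ is still present with probability at least $1-\tau/n\ge3/4$.

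When the views agree through slot $\tau$, the next access of $u$ occurs in the same slot of both executions, since $u$ learns nothing in between. Delivery requires an access. So this access lies in $(\tau,G\tau]$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:willard}]
Let $y\in\{\text{silent},\text{noisy}\}^r$, where $0\le r<\tau$. Run one packet for $r$ slots, answering its listens according to $y$ and its sends with noise. Let $p_y$ be the probability that it then sends in slot $r+1$.

Suppose that the first success among $n\ge2$ packets comes right after the outcomes $y$. Then exactly one of their $n$ independent coin sequences leads to a send in this experiment. This has probability
\[
np_y(1-p_y)^{n-1}\le np_ye^{-np_y/2}.
\]
Summed over all powers of two $n$, the right side is bounded by an absolute constant. There are fewer than $2^\tau\le\sqrt{\log N}$ strings $y$, and at least $\frac12\log N-1$ powers of two in $[\sqrt N,N]$. For one of these powers, the probability of a success in $[1,\tau]$ is therefore $O(1/\sqrt{\log N})$.
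\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\mathcal A$ be the random set of slots in $(\tau,G\tau]$ that a packet accesses when all its accesses return noise. Let $k=\lfloor\log(\tau/2)/\log(2G)\rfloor$, and suppose that $\Pr[|\mathcal A|\le k]\ge1/2$.

A uniformly random set of $\tau$ slots in $(\tau,G\tau]$ contains any given set of at most $k$ of these slots with probability at least
\[
\Bigl(\frac{\tau-k}{G\tau}\Bigr)^k\ge(2G)^{-k}\ge\frac2\tau.
\]
So some fixed set $\mathcal Q$ of $\tau$ slots has $\Pr[\mathcal A\subseteq\mathcal Q]\ge1/\tau$.

Inject $\tau$ packets in slot $1$, and disrupt $[1,\tau]\cup\mathcal Q$. A packet whose coins give $\mathcal A\subseteq\mathcal Q$ hears only noise through slot $G\tau$, whatever the others do. Such a packet exists with probability at least $1-1/e$. Hence $\E[T]\ge(1-1/e)G\tau>3C\tau$, which contradicts robustness. It follows that $\E[|\mathcal A|]\ge k/2=\Omega(\log\tau)$.
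\end{proof}

\end{document}
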